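\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cumulant GAN on Exponential Families:\\ The Exact Region of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulant GAN is a family of adversarial losses indexed by two hyper-parameters $(\beta,\gamma)$. Pantazis et al.\ proved that gradient descent ascent (GDA), with one learning rate for both players, learns the mean of a Gaussian at a linear rate under this loss. We replace the Gaussian by an arbitrary exponential family, which makes the game nonconvex, and we determine exactly when the guarantee survives. GDA converges globally and linearly on every exponential family if and only if either $\beta>0$ and $\beta\gamma\ge1$, or $\beta=0$ and $\gamma\ge1$. In the second case the data need not belong to the family. In particular, the Kullback--Leibler loss reaches the maximum likelihood solution in $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number of the likelihood. For every other pair with $\beta+\gamma>0$, we construct compactly supported log-concave data on which the GDA flow with a linear discriminator has a periodic orbit. We also obtain the sharp ratio of learning rates for each R\'enyi divergence. It equals $4$ for the Hellinger distance, while no ratio suffices for the reverse Kullback--Leibler divergence.
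\end{abstract}

\section{Introduction}
Training a generative adversarial network (GAN) \cite{gan} means searching for an equilibrium between a generator and a discriminator, usually by gradient descent ascent (GDA). Whether the search succeeds depends on the loss. Pantazis, Paul, Fasoulakis, Stylianou and Katsoulakis \cite{cumgan} introduced \emph{cumulant GAN}, whose loss is built from two cumulant generating functions with hyper-parameters $\beta$ and $\gamma$. Their convergence theorem \cite[Theorem 2]{cumgan} treats data $\mathcal N(\mu,I_d)$, a generator $\mathcal N(\theta,I_d)$ and a linear discriminator. It shows that GDA with a small common learning rate converges linearly when $0<\beta+\gamma<1$. That game is quadratic and convex-concave. The related theorem of Du and Hu \cite{duhu} also needs convexity and a bilinear coupling.

Without convexity, the known guarantees have other restrictions. The stability results of \cite{nk,mescheder} are local. Global results for Gaussian covariances use a tailored loss \cite{feizi} or a modified, stagewise algorithm \cite{gemp}. For one-layer generators, \cite{lei} maximizes over a regularized discriminator exactly at each step. Hidden convex-concave games \cite{hidden} admit non-local guarantees for the plain GDA flow, provided that each output coordinate is controlled by its own block of parameters. General nonconvex analyses \cite{lin,yang} take a ratio of learning rates that grows with the condition number $\kappa$. Under a two-sided Polyak--\L{}ojasiewicz (PL) condition they give $O(\kappa^3\log(1/\epsilon))$ iterations, which \cite{talda} improves for weak coupling by changing the algorithm. Recent counterexamples show that PL conditions alone do not prevent the GDA flow from cycling \cite{mourrat,ha}.

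In this paper the generator ranges over an arbitrary exponential family, and the discriminator is linear in its sufficient statistics. The statistical properties of this pairing were studied by Bai, Ma and Risteski \cite{bai}. It includes the model of \cite{cumgan}, Ising models, and all positive distributions on a finite set. Our main result is that GDA converges globally for all such models precisely on the region
\begin{equation}\label{region}
\mathcal C=\{(\beta,\gamma):\beta>0,\ \beta\gamma\ge1\}\ \cup\ \{(0,\gamma):\gamma\ge1\}.
\end{equation}
On $\mathcal C$, boundary included, we prove explicit linear rates for the last iterate. The players use equal learning rates however ill-conditioned the family is, and there is no regularization or preconditioning. To our knowledge, this is the first global guarantee of this kind for general exponential families. Off $\mathcal C$ we construct trajectories that do not converge. Gaussian models cannot reveal this region, because their loss depends only on $\beta+\gamma$.

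Section \ref{sec:background} collects the facts that we use. Section \ref{sec:main} contains the theorems, Section \ref{sec:demo} applies them to concrete models, and Section \ref{sec:concl} discusses what remains open. The periodic orbits are constructed in Appendix \ref{app}.

\section{Background}\label{sec:background}

\subsection{Cumulant GAN}
For a data distribution $p_r$, a generated distribution $p_g$ and a discriminator $D$, the cumulant loss is
\begin{equation}\label{loss}
L=-\beta^{-1}\log\E_{p_r}[e^{-\beta D(x)}]-\gamma^{-1}\log\E_{p_g}[e^{\gamma D(x)}].
\end{equation}
The first term is read as $\E_{p_r}[D]$ if $\beta=0$, and the second as $-\E_{p_g}[D]$ if $\gamma=0$. The generator minimizes $L$ and the discriminator maximizes it. By \cite[Theorem 1]{cumgan}, the supremum over $D$ is a R\'enyi divergence when $\beta+\gamma=1$. The points $(0,1)$, $(\frac12,\frac12)$ and $(1,0)$ correspond to the Kullback--Leibler divergence (KLD), the Hellinger distance and the reverse KLD. Multiplying $(\beta,\gamma)$ by a positive number only rescales the divergence \cite[Proposition 2]{cumgan}.

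\subsection{Exponential Families}
Let $\nu$ be a measure and $\phi$ an $\R^d$-valued statistic that is not $\nu$-almost everywhere confined to a hyperplane. Define
\[
\Lambda(\theta)=\log\int e^{\theta^T\phi}\,d\nu,\qquad p_\theta=e^{\theta^T\phi-\Lambda(\theta)}\,\nu .
\]
Unless stated otherwise, an \emph{exponential family} has $\Lambda$ finite on all of $\R^d$. The function $\Lambda$ is smooth. Its gradient is the mean of $\phi$ under $p_\theta$, and its Hessian is the covariance, which is positive definite. Its Bregman divergence is
\[
B(x,y)=\Lambda(x)-\Lambda(y)-\nabla\Lambda(y)^T(x-y)=D_{KL}(p_y\|p_x).
\]
We write $|\cdot|$ for the Euclidean norm. If $\nabla^2\Lambda\preceq MI$ on the closed ball with center $x$ and radius $|x-y|$, then
\begin{equation}\label{coco}
B(x,y)\ge\frac{1}{2M}|\nabla\Lambda(x)-\nabla\Lambda(y)|^2 .
\end{equation}
This standard inequality holds because $\Delta=\nabla\Lambda(x)-\nabla\Lambda(y)$ satisfies $|\Delta|\le M|x-y|$, so that $0\le B(x-\Delta/M,y)\le B(x,y)-|\Delta|^2/(2M)$.

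\section{Cumulant GAN on Exponential Families}\label{sec:main}

\subsection{Definition}
Let the generator be any sampler with law $p_g=p_\theta$, let $D(x)=\eta^T\phi(x)$, and let $p_r=p_\mu$. Put
\[
\sigma=\beta+\gamma,\qquad a=\theta+\gamma\eta,\qquad b=\mu-\beta\eta .
\]
The loss \eqref{loss} becomes
\begin{equation}\label{exploss}
L(\theta,\eta)=-\beta^{-1}[\Lambda(b)-\Lambda(\mu)]-\gamma^{-1}[\Lambda(a)-\Lambda(\theta)].
\end{equation}
GDA with learning rate $\lambda$ is the simultaneous update $(\theta_{t+1},\eta_{t+1})=(\theta_t,\eta_t)+\lambda(v_t,u_t)$, where
\begin{equation}\label{field}
v=-\nabla_\theta L=\gamma^{-1}[\nabla\Lambda(a)-\nabla\Lambda(\theta)],\qquad
u=\nabla_\eta L=\nabla\Lambda(b)-\nabla\Lambda(a).
\end{equation}
For $\gamma=0$, the first formula reads $v=\nabla^2\Lambda(\theta)\eta$. The \emph{GDA flow} is $(\dot\theta,\dot\eta)=(v,u)$.

By strict convexity of $\Lambda$, the only stationary point is $(\mu,0)$. For $\beta,\gamma\ge0$ it is a Nash equilibrium, since $L(\mu,\eta)\le0=L(\theta,0)$. In the proofs we take $\mu=0$, which amounts to replacing $\nu$ by $p_\mu$. A subscript $+$ denotes the next iterate.

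The model of \cite{cumgan} is the case $\Lambda(\theta)=|\theta|^2/2$. In general, for $\gamma\ne0$, the Hessian $\nabla_\theta^2L=\gamma^{-1}[\nabla^2\Lambda(\theta)-\nabla^2\Lambda(a)]$ changes sign when $\theta$ and $a$ are exchanged. Hence the game is nonconvex in $\theta$ unless $\Lambda$ is quadratic.

\subsection{The Region of Global Convergence}

\begin{theorem}\label{thm:main}
For $(\beta,\gamma)\in\R^2$, the following are equivalent.
\begin{enumerate}
\item[a.] $(\beta,\gamma)$ belongs to the region $\mathcal C$ in \eqref{region}.
\item[b.] For every exponential family, every $\mu$ and every $(\theta_0,\eta_0)$, there are $\lambda_0,c,C>0$ such that GDA satisfies
\[
|(\theta_t,\eta_t)-(\mu,0)|^2\le Ce^{-c\lambda t}\qquad\text{for all }t\ge0\text{ and }0<\lambda\le\lambda_0 .
\]
\item[c.] For every exponential family, every $\mu$ and every initial point, the GDA flow converges to $(\mu,0)$.
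\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{thm:renyi} and \ref{thm:kl} below show that a.\ implies b.

Assume b. As $\lambda\to0$, the iterates are Euler approximations of the flow, and they converge to it on compact subintervals of its interval of existence. The squared distance of the flow from $(\mu,0)$ at time $\tau$ is therefore at most $Ce^{-c\tau}$. So the flow exists for all positive times and c.\ holds.

Finally, let $(\beta,\gamma)\notin\mathcal C$. If $\sigma\le0$, take $\Lambda(\theta)=|\theta|^2/2$. The flow is $\dot\theta=\eta$, $\dot\eta=-\theta-\sigma\eta$, and $|\theta|^2+|\eta|^2$ never decreases along it. If $\sigma>0$, then either $\beta\ne0$ and $\beta\gamma<1$, or $\beta=0$ and $0<\gamma<1$. Theorem \ref{thm:cycle} then provides a periodic orbit. In both cases c.\ fails.
\end{proof}

The theorem also settles the case of unequal learning rates.

\begin{corollary}\label{cor:ratio}
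Fix $k>0$, and give the generator and the discriminator the learning rates $\lambda$ and $k\lambda$. Then statements b.\ and c.\ hold if and only if either $\beta>0$ and $k\beta\gamma\ge1$, or $\beta=0$ and $\sqrt k\,\gamma\ge1$.
\end{corollary}

\begin{proof}
Set $\eta=\sqrt k\,\eta'$. By \eqref{exploss}, $L_{\beta,\gamma}(\theta,\eta)=\sqrt k\,L_{\sqrt k\beta,\sqrt k\gamma}(\theta,\eta')$. Thus $(\theta,\eta')$ follows GDA with hyper-parameters $(\sqrt k\beta,\sqrt k\gamma)$ and common learning rate $\sqrt k\lambda$.
\end{proof}

\subsection{Convergence Guarantees for R\'enyi Losses}
The field \eqref{field} evaluates $\nabla\Lambda$ at the three points $\theta$, $a$ and $b$. We apply the cyclic monotonicity of convex gradients \cite{rockafellar} to this triangle. It leads to the energy
\[
Q(\theta,\eta)=\tfrac12\left(\gamma|\theta|^2+2\theta^T\eta+\sigma|\eta|^2\right),
\]
which is the same for every family. If $\beta>0$ and $\beta\gamma\ge1$, then $\gamma\sigma>1$ and $Q$ is positive definite.

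\begin{theorem}\label{thm:renyi}
Let $\beta>0$ and $\beta\gamma\ge1$, and write $Q_t=Q(\theta_t-\mu,\eta_t)$. Let $R$ be the largest value of $|\theta-\mu|$, $|a-\mu|$ and $|b-\mu|$ on the ellipsoid $\{Q(\theta-\mu,\eta)\le Q_0\}$. Choose $m,M>0$ such that $\nabla^2\Lambda(x)\succeq mI$ for $|x-\mu|\le R$, and $\nabla^2\Lambda(x)\preceq MI$ for $|x-\mu|\le3R$. If $0<\lambda\le1/(2\sigma M)$, then
\[
Q_t\le\Big(1-\frac{\lambda m}{4\sigma}\Big)^tQ_0 .
\]
\end{theorem}

\begin{proof}
Take $\mu=0$ and suppose that the current iterate lies in the ellipsoid. In the sum
\[
S=B(\theta,a)+B(a,b)+B(b,\theta)
\]
the values of $\Lambda$ cancel. The three displacements add up to zero, so we may subtract $\nabla\Lambda(a)$ from each gradient. This gives
\[
S=-u^T(\theta+\sigma\eta)-\gamma v^T(\theta+\beta\eta).
\]
The derivative of $Q$ in the direction $(v,u)$ is $v^T(\gamma\theta+\eta)+u^T(\theta+\sigma\eta)$. We obtain the identity
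\begin{equation}\label{identity}
Q_+=Q-\lambda\Gamma+\lambda^2Q(v,u),\qquad \Gamma=S+(\beta\gamma-1)\,\eta^Tv .
\end{equation}
Since $\eta^Tv\ge m|\eta|^2$, we have $\Gamma\ge S\ge0$.

We first bound the second-order term. Note that $u+\gamma v=\nabla\Lambda(b)-\nabla\Lambda(\theta)$ and $\gamma^{-1}\le\sigma$. Applying \eqref{coco} to $B(a,b)$ and $B(b,\theta)$ yields
\[
2Q(v,u)=\gamma^{-1}|u+\gamma v|^2+(\sigma-\gamma^{-1})|u|^2\le2\sigma MS .
\]
Hence $Q_+\le Q-\lambda\Gamma/2$.

It remains to compare $\Gamma$ with $Q$. Put $w=\theta+\beta\eta$ and $q=\beta-\gamma^{-1}\ge0$. Strong convexity, applied to $B(b,\theta)$, $B(\theta,a)$ and $\eta^Tv$, gives
\[
\Gamma\ge\tfrac m2\left(|w|^2+(\gamma^2+2\gamma q)|\eta|^2\right).
\]
On the other hand,
\[
2Q=\gamma|w-q\eta|^2+(\gamma+q)|\eta|^2\le2\gamma|w|^2+(2\gamma q^2+\gamma+q)|\eta|^2 ,
\]
and $2\gamma q^2+\gamma+q\le(q+\gamma^{-1})(\gamma^2+2\gamma q)=\beta(\gamma^2+2\gamma q)$. Therefore $Q\le2\sigma\Gamma/m$ and $Q_+\le(1-\lambda m/(4\sigma))Q$. The next iterate stays in the ellipsoid, and induction completes the proof.
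\end{proof}

\subsection{Convergence Guarantees for KLD and Arbitrary Data}
When $\beta=0$, the loss depends on the data only through $\E_{p_r}[\phi]$, and two assumptions can be relaxed. In this subsection the domain $\Theta=\{\Lambda<\infty\}$ need only be open. Also, $p_r$ may be any distribution with $\E_{p_r}[\phi]=\nabla\Lambda(\mu)$ for some $\mu\in\Theta$. This says that the maximum likelihood parameter $\mu$ exists. Then
\[
L(\theta,\eta)=\gamma^{-1}[F(\theta)-F(a)],\qquad F(x)=B(x,\mu)=D_{KL}(p_\mu\|p_x).
\]
The function $F$ is the excess negative log-likelihood. Extended by $+\infty$ outside $\Theta$, it is convex and lower semicontinuous, and it has a unique minimizer. Its sublevel sets are therefore compact subsets of $\Theta$.

We measure progress by $V=F(\theta)+F(a)=\gamma(2\max_{\eta'}L(\theta,\eta')-L)$, a potential of the type used in \cite{yang}. At $\gamma=1$ its dissipation along the flow is degenerate. We add one correction to absorb the discretization error, and a second one, in the spirit of hypocoercivity \cite{villani}, to obtain a rate.

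\begin{theorem}\label{thm:kl}
Let $\beta=0$, $\gamma\ge1$ and $\theta_0,a_0\in\Theta$. Write $V_t=F(\theta_t)+F(a_t)$ and $K=\{F\le3V_0\}$. Choose $m,M>0$ such that $F(x)\ge\frac m2|x-\mu|^2$ and $\nabla^2\Lambda(x)\preceq MI$ on $K$. If $0<\lambda\le1/(8\gamma M)$, then $\theta_t,a_t\in K$ for all $t$, and
\[
V_t\le\frac32\Big(1-\frac{\lambda m}{38\gamma^3}\Big)^tV_0 .
\]
\end{theorem}

\begin{proof}
Take $\mu=0$. We may assume $V_0>0$, and then $m\le M$. Define
\[
g=\nabla F(\theta),\quad h=\nabla F(a),\quad \ell=\lambda/\gamma,\quad \omega=\gamma^2-1,\quad P=|g|^2+\omega|h|^2 .
\]
We have $M\ell\gamma^2\le\frac18$, and the update reads
\[
\theta_+=\theta+\ell(h-g),\qquad a_+=a-\ell(g+\omega h).
\]
By the Cauchy--Schwarz inequality, $|g+\omega h|\le\gamma\sqrt P$. Suppose inductively that $V\le\frac32V_0$.

\emph{Step 1: the update stays in $K$.} A gradient step with step size at most $1/M$ from a point of $K$ does not increase $F$ or leave $K$. Since $F\ge0$, the descent lemma gives $|\nabla F|^2\le2MF$ on $K$. Thus $\sqrt F$ is $\sqrt{M/2}$-Lipschitz on $K$. Let $r=\frac14\sqrt{V/M}$. Since $(1+\frac1{4\sqrt2})^2V<3V_0$, the closed balls of radius $r$ around $\theta$ and $a$ lie in $K$. Both steps have length at most $\ell\gamma^2(|g|+|h|)\le2\ell\gamma^2\sqrt{MV}\le r$.

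\emph{Step 2: dissipation.} Put $\Delta g=g_+-g$ and $\Delta h=h_+-h$. Inequality \eqref{coco} for $B(\theta,\theta_+)$ and the descent lemma at $a$ give
\begin{align*}
F(\theta_+)-F(\theta)&\le\ell\,g_+^T(h-g)-\frac{|\Delta g|^2}{2M},\\
F(a_+)-F(a)&\le-\ell\,h^T(g+\omega h)+\frac{\ell P}{16}.
\end{align*}
Let $E=V-\ell\,g^Th$. Adding the two inequalities and rearranging,
\[
E_+-E\le-\ell P-\ell\,g^T\Delta h-\ell\,\Delta g^T(g+\Delta h)-\frac{|\Delta g|^2}{2M}+\frac{\ell P}{16}.
\]
Here $|\Delta h|\le M\ell\gamma\sqrt P\le\sqrt P/8$. The two terms containing $\Delta g$ add up to at most $\frac12M\ell^2|g+\Delta h|^2\le\frac1{16}(\frac98)^2\ell P$. Consequently,
\begin{equation}\label{diss}
E_+-E\le-\tfrac23\ell P .
\end{equation}

\emph{Step 3: the cross term.} Convexity gives $V\le\theta^Tg+a^Th$. Quadratic growth gives $|\theta|+|a|\le2\sqrt{V/m}$ and $|\theta_+|\le|\theta|+r\le2\sqrt{V/m}$. Hence
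\begin{equation}\label{cross}
\begin{aligned}
\theta_+^Ta_+-\theta^Ta&=\ell\left[a^T(h-g)-\theta_+^T(g+\omega h)\right]\\
&\ge\ell\left[V-4\gamma\sqrt{VP/m}\right]\ge\ell\left[\frac V2-\frac{8\gamma^2}{m}P\right].
\end{aligned}
\end{equation}
Define the energy
\[
W=V-\ell\,g^Th-\frac{m}{16\gamma^2}\,\theta^Ta .
\]
Whenever $\theta,a\in K$, we have $|g^Th|\le MV$ and $|\theta^Ta|\le V/m$, so that $\frac{13}{16}V\le W\le\frac{19}{16}V$. By \eqref{diss} and \eqref{cross},
\[
W_+\le W-\frac{m\ell}{32\gamma^2}V\le\Big(1-\frac{\lambda m}{38\gamma^3}\Big)W .
\]
Since $\frac{19}{13}<\frac32$, this closes the induction and proves the bound.
\end{proof}

\begin{remark}
For the KLD loss $(0,1)$ with $\lambda=1/(8M)$ and $\kappa=M/m$, we get $F(\theta_t)\le\epsilon$ once $t\ge304\,\kappa\log(3V_0/(2\epsilon))$. Up to the constant, this is the usual bound for gradient descent applied directly to the negative log-likelihood.
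\end{remark}

\subsection{Outside the Region}
If $\beta\gamma<1$, the two parts of $\Gamma$ in \eqref{identity} have opposite signs. The next theorem shows that they can cancel for all time.

\begin{theorem}\label{thm:cycle}
Suppose that $\beta\ne0$ and $\beta\gamma<1$, or that $\beta=0$ and $|\gamma|<1$. Then there are a dimension $d$ and a compactly supported log-concave probability density $\nu$ on $\R^d$ with the following property. For $\phi(x)=x$ and $p_r=\nu$, the GDA flow has a periodic orbit along which $D_{KL}(p_r\|p_\theta)$ is a positive constant.
\end{theorem}

The proof is in Appendix \ref{app}. A guarantee outside $\mathcal C$ must therefore restrict the family. We record one such guarantee, which uses the energy function of \cite{cumgan}.

\begin{proposition}\label{prop:near}
Let $0<\sigma<2$, and suppose that $\|\nabla^2\Lambda-I\|\le\rho$ on $\R^d$ in operator norm. Let $\mathcal E(\theta,\eta)=|\theta|^2+\sigma\theta^T\eta+|\eta|^2$ and $\mathcal E_t=\mathcal E(\theta_t-\mu,\eta_t)$. Then
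\[
\sqrt{\mathcal E_{t+1}}\le\left(\sqrt{1-\lambda\sigma+\lambda^2}+\lambda\rho\sqrt{\tfrac{2+\sigma}{2-\sigma}}\right)\sqrt{\mathcal E_t}.
\]
In particular, GDA converges linearly for small $\lambda$ if $\rho<\frac\sigma2\sqrt{(2-\sigma)/(2+\sigma)}$.
\end{proposition}

\begin{proof}
Take $\mu=0$ and $w=\theta+\sigma\eta$. By \eqref{field}, $(v,u)=(\eta,-w)+(e_1,e_2)$ with $|e_1|\le\rho|\eta|$ and $|e_2|\le\rho|w|$. Expanding the squares gives
\[
\mathcal E(\eta,-w)=\mathcal E(\theta,\eta),\qquad
\mathcal E(\theta+\lambda\eta,\eta-\lambda w)=(1-\lambda\sigma+\lambda^2)\,\mathcal E(\theta,\eta).
\]
The eigenvalues of $\mathcal E$ are $1\pm\sigma/2$, so $\mathcal E(e_1,e_2)\le\rho^2\frac{2+\sigma}{2-\sigma}\mathcal E(\eta,-w)$. Now apply the triangle inequality to the norm $\sqrt{\mathcal E}$.
\end{proof}

For $\rho=0$ and $\lambda<\epsilon\sigma$, the contraction factor of $\mathcal E_t$ is less than $1-(1-\epsilon)\lambda\sigma$. This recovers \cite[Theorem 2]{cumgan}.

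\section{Demonstrations}\label{sec:demo}
The following examples are consequences of the theorems and involve no simulation.

\subsection{Choosing a Divergence}
On the R\'enyi line $(\beta,\gamma)=(\alpha,1-\alpha)$, Corollary \ref{cor:ratio} identifies the ratios $k$ of learning rates that work for every exponential family.
\begin{center}
\begin{tabular}{l|c|c}
Loss & $(\beta,\gamma)$ & Admissible ratios\\\hline
KLD & $(0,1)$ & $k\ge1$\\
R\'enyi, $0<\alpha<1$ & $(\alpha,1-\alpha)$ & $k\ge1/(\alpha(1-\alpha))$\\
Hellinger & $(\frac12,\frac12)$ & $k\ge4$\\
Reverse KLD & $(1,0)$ & none\\
$\chi^2$ and reverse $\chi^2$ & $(-1,2)$, $(2,-1)$ & none
\end{tabular}
\end{center}
With equal learning rates, KLD is the only admissible point of this line. For $0<\alpha<1$ one can keep both the divergence and the equal rates by using $\delta(\alpha,1-\alpha)$ with $\delta\ge(\alpha(1-\alpha))^{-1/2}$. For example, $(1,1)$ is admissible and corresponds to the Hellinger distance.

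\subsection{Learning Discrete Distributions}
If $|\phi|\le1$, then $\nabla^2\Lambda\preceq I$ everywhere. The learning rate $\lambda=\frac18$ then gives linear convergence from every initial point, both at $(0,1)$ and at $(1,1)$. Only the rate depends on the initial point. This covers Ising models and all other log-linear models on finite sets, with normalized statistics.

In particular, on a set of $d+1$ points, let $\phi$ consist of the indicators of $d$ of them. The generator is a softmax and can represent every positive distribution. The discriminators are all functions, up to additive constants that do not affect \eqref{loss}. Here GDA solves the unrestricted divergence minimization problem of \cite[Theorem 1]{cumgan}.

\subsection{Learning a Mean and a Covariance from Non-Gaussian Data}
Let $\nu$ be Lebesgue measure and $\phi(x)=(x,-\frac12xx^T)$, with the second component in the space of symmetric matrices. The family consists of all nondegenerate Gaussians in natural parameters, and the discriminator is quadratic. Theorem \ref{thm:kl} applies to any $p_r$ with a finite, nonsingular covariance, including an empirical distribution. Starting from any generator and $\eta_0=0$, the generated mean and covariance converge linearly to those of the data.

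\section{Conclusions and Future Directions}\label{sec:concl}
The linear convergence of cumulant GAN extends from a Gaussian mean to all exponential families, and \eqref{region} is exactly the set of hyper-parameters for which it does so. Losses that define the same divergence up to scale can lie on opposite sides of this threshold.

As in \cite[Theorem 2]{cumgan}, our results concern exact gradients. They also use the natural parametrization, and for $\beta>0$ they assume that the data belong to the family. Minibatch gradients and neural generators remain open. The periodic orbits rule out convergence of the flow and the bound in Theorem \ref{thm:main}b. We do not claim that they are attracting, and we do not know the smallest dimension in which they occur.

\appendix
\section{Construction of the Periodic Orbits}\label{app}
We prescribe a rotating trajectory and then interpolate a convex function along it, a strategy used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{goujaud}. Two further steps are needed here. We superpose many frequencies in order to reach the exact threshold. We then replace the convex function by a true log-partition function without losing the orbit.

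Throughout, $(\beta,\gamma)$ satisfies the hypothesis of Theorem \ref{thm:cycle}. The \emph{query points} of $z=(\theta,\eta)$ are $\theta$, $a=\theta+\gamma\eta$ and $b=-\beta\eta$. For a function $\Psi$, let $\T\Psi(z)$ be the pair $(v,u)$ in \eqref{field}, with $\Psi$ in place of $\Lambda$ and $\mu=0$. The operator $\T$ is linear and vanishes on affine functions. We regard complex vector spaces as real ones, with inner product $\langle x,y\rangle=\re\sum_jx_j\bar y_j$. Gradients, Hessians and transposes refer to this real structure.

\subsection{Interpolation at One Instant}

\begin{lemma}\label{lem:seed}
There are $\R$-linearly independent $\theta,\eta\in\C^2$ and a strongly convex function $\psi:\C^2\to\R$, smooth near the query points, with the following properties.
\begin{enumerate}
\item[a.] $\T\psi(\theta,\eta)=(i\theta,i\eta)$.
\item[b.] Each nonzero query point $\xi$ satisfies $\langle\nabla\psi(\xi),i\xi\rangle=0$ and $\psi(0)<\psi(\xi)$. If $\beta=0$, then $\nabla\psi(0)=0$.
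\item[c.] If $\gamma=0$, the function $\xi\mapsto\langle\nabla\psi(\xi),i\xi\rangle$ has zero derivative at $\theta$ in the direction $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta\ne0$, take $\theta=(1,1)$ and $\eta=(i,1)$. If $\beta=0$, take $\theta=((1-\gamma^2)^{-1/4},0)$ and $\eta=(-\gamma+i\sqrt{1-\gamma^2})\,\theta$. In both cases,
\[
|\theta|=|\eta|,\qquad\langle i\theta,\eta\rangle=1,\qquad\langle i\eta,\theta\rangle=-1 .
\]
We attach an affine function to each query point. The table lists their values.
\[
\begin{array}{l|ccc}
 & x=a & x=\theta & x=b\\\hline
A_a(x)=0 & 0&0&0\\
A_\theta(x)=c_1-\gamma\langle i\theta,x-\theta\rangle & c_1-\gamma^2&c_1&c_1+\beta\gamma\\
A_b(x)=c_2+\langle i\eta,x-b\rangle & c_2-1&c_2-1&c_2
\end{array}
\]
If $\gamma\ne0$, the hypothesis $\beta\gamma<1$ lets us choose
\[
0<c_1<\min(\gamma^2,1-\beta\gamma),\qquad\max(0,c_1+\beta\gamma)<c_2<1 .
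\]
If $\gamma=0$, then $a=\theta$; we discard $A_\theta$ and take $c_2=\frac12$. In either case, each function is strictly the largest at its own query point.

The real matrix $H=(i\theta)(i\theta)^T+I-\eta\eta^T/|\eta|^2$ is positive definite, and $H\eta=i\theta$. For small $\varepsilon>0$, the function
\[
q_\varepsilon(x)=\tfrac\varepsilon2|x|^2+\varepsilon\sqrt{\varepsilon^2+\langle x,(H-\varepsilon I)x\rangle}
\]
is smooth and strongly convex, with gradient $0$ and Hessian $H$ at the origin. It tends to zero pointwise as $\varepsilon\to0$. For small $\varepsilon$, the strongly convex function
\[
\psi_0(x)=\max_\xi\,\{A_\xi(x)+q_\varepsilon(x-\xi)\}
\]
therefore agrees, near each query point, with the corresponding branch. It satisfies a.

We set $\psi=\psi_0+\langle h,\cdot\rangle$, which preserves a. We require that
\begin{equation}\label{hcond}
\langle h,i\theta\rangle=\gamma|\theta|^2,\qquad\langle h,i\eta\rangle=-|\eta|^2,
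\end{equation}
and that $0$ minimize $\psi$ on the real span of $\theta$ and $\eta$. If $\beta=0$, the choice $h=-i\eta$ satisfies \eqref{hcond} and gives $\nabla\psi(0)=0$. If $\beta\ne0$, the vectors $\theta,\eta,i\theta,i\eta$ form a real basis. We can then impose \eqref{hcond} together with $h+y\perp\theta,\eta$, where $y$ is a subgradient of $\psi_0$ at $0$.

Strong convexity now gives $\psi(0)<\psi(\xi)$ at each nonzero query point. The gradients of $\psi$ at $\theta$, $a$ and $b$ are $h-\gamma i\theta$, $h$ and $h+i\eta$. The orthogonality in b.\ follows from \eqref{hcond} and $|\theta|=|\eta|$. The derivative in c.\ is $\langle H\eta,i\theta\rangle+\langle h,i\eta\rangle=|\theta|^2-|\eta|^2=0$.
\end{proof}

\subsection{Extension to a Rotating Trajectory}
Let $Z_n=\sum_{j=1}^n1/j$ and $\zeta_n(t)=Z_n^{-1}\sum_{j=1}^ne^{ijt}/j$. The following classical estimates show that this closed curve flattens onto $[0,1]$ as $n$ grows.

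\begin{lemma}\label{lem:curve}
For $|t|\le\pi$,
\[
\re\zeta_n(t)\ge-\frac5{Z_n},\qquad
(\im\zeta_n(t))^2\le\frac{4\pi^2}{Z_n}\,(1-\re\zeta_n(t)),\qquad
1-\re\zeta_n(t)\ge\frac{t^2}{\pi^2Z_n}.
\]
\end{lemma}

\begin{proof}
We may assume $t>0$. Let $J=\min(n,\lfloor\pi/t\rfloor)\ge1$. Since $2x^2/\pi^2\le1-\cos x\le x^2/2$ on $[0,\pi]$, and $|\sin x|\le|x|$,
\[
\frac{(Jt)^2}{\pi^2}\le\sum_{j\le J}\frac{1-\cos jt}{j}\le\frac{\pi^2}2<5,\qquad
\Big|\sum_{j\le J}\frac{\sin jt}j\Big|\le Jt .
\]
If $J<n$, summation by parts gives $|\sum_{J<j\le n}e^{ijt}/j|\le\pi/((J+1)t)\le1\le Jt$. Therefore $Z_n\re\zeta_n\ge-5$, $Z_n|\im\zeta_n|\le2Jt$ and $Z_n(1-\re\zeta_n)\ge(Jt)^2/\pi^2$. The three claims follow.
\end{proof}

On $X=(\C^2)^n$, consider the rotations $U_tx=(e^{ijt}x_j)_{j\le n}$, with generator $\Omega x=(ijx_j)_{j\le n}$. Both act componentwise on pairs. A function is \emph{invariant} if it is unchanged by every $U_t$.

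\begin{lemma}\label{lem:lift}
For large $n$, there are a pair $z\in X^2$ of nonzero vectors and an invariant strongly convex function $\Phi:X\to\R$ such that $\T\Phi(z)=\Omega z$. The function $\Phi$ is smooth near the nonzero query points of $z$. If $0$ is a query point, then $\Phi$ is differentiable there, with zero gradient.
\end{lemma}

\begin{proof}
Take $\theta,\eta,\psi$ from Lemma \ref{lem:seed}. For a nonzero query point $\xi$, consider the convex function
\[
\varphi(x,y)=\psi((x+iy)\xi)-\psi(\xi),\qquad x,y\in\R .
\]
It is smooth near $(1,0)$, with $\varphi(1,0)=\partial_y\varphi(1,0)=0$ and $\varphi(0,0)<0$. By convexity, $p=\partial_x\varphi(1,0)>0$. We claim that there are $\varepsilon,c>0$ such that
\begin{equation}\label{thin}
\varphi(x,y)\le-c(1-x)\qquad\text{whenever }-\varepsilon\le x\le1\text{ and }y^2\le\varepsilon(1-x).
\end{equation}
Near $(1,0)$, Taylor's formula gives $\varphi\le-p(1-x)+C((1-x)^2+y^2)$. This proves the claim for $x\ge1-r$, with $r$ and $\varepsilon$ small. On the compact segment $[0,1-r]\times\{0\}$, convexity makes $\varphi$ negative. By continuity, the remaining case follows after decreasing $\varepsilon$ and $c$.

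By Lemma \ref{lem:curve}, for large $n$ the whole curve $\zeta_n$ lies in the set in \eqref{thin}. Fix such an $n$. There is $c'>0$ such that, at all nonzero query points,
\begin{equation}\label{gap}
\psi(\zeta_n(t)\xi)\le\psi(\xi)-2c't^2\qquad(|t|\le\pi).
\end{equation}

Define $\iota:\C^2\to X$ and $\Pi:X\to\C^2$ by $\iota\xi=Z_n^{-1/2}(\xi/j)_{j\le n}$ and $\Pi x=Z_n^{-1/2}\sum_jx_j$. Then
\[
\Pi\iota=I,\qquad\Pi U_t\iota\xi=\zeta_n(t)\xi,\qquad\Pi^T(i\xi)=\Omega\iota\xi .
\]
Put $z=(\iota\theta,\iota\eta)$ and
\[
\Psi(x)=\psi(\Pi x)+\varepsilon'|x-\iota\Pi x|^2,\qquad\varepsilon'>0 .
\]
This function is strongly convex. The gradient of its second term vanishes on the range of $\iota$, so Lemma \ref{lem:seed}a gives $\T\Psi(z)=\Omega z$. At $U_t\iota\xi$ the second term is $O(\varepsilon't^2)$. For small $\varepsilon'$, \eqref{gap} therefore yields $\Psi(U_t\iota\xi)\le\Psi(\iota\xi)-c't^2$ for $|t|\le\pi$.

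Now let $\Phi(x)=\max_t\Psi(U_tx)$, which is invariant and strongly convex. At a nonzero query point $\iota\xi$, the maximizer $t=0$ is unique modulo $2\pi$ and nondegenerate. By the implicit function theorem, the maximizer $t_*(x)$ is smooth near $\iota\xi$. So is $\Phi$, and
\[
\nabla\Phi(x)=U_{t_*(x)}^T\nabla\Psi(U_{t_*(x)}x).
\]
In particular, $\nabla\Phi=\nabla\Psi$ at the nonzero query points. The origin is a query point only if $\beta=0$. In that case $\Psi(x)=\Psi(0)+O(|x|^2)$, and the same holds for $\Phi$. This proves the lemma for $\gamma\ne0$.

For $\gamma=0$ we also need the Hessian in the direction $\iota\eta$. For $\xi$ near $\theta$,
\[
\partial_t\Psi(U_t\iota\xi)\big|_{t=0}=\frac n{Z_n}\langle\nabla\psi(\xi),i\xi\rangle .
\]
By Lemma \ref{lem:seed}c and implicit differentiation, $t_*$ has zero derivative at $\iota\theta$ in the direction $\iota\eta$. Hence $\nabla^2\Phi(\iota\theta)\iota\eta=\nabla^2\Psi(\iota\theta)\iota\eta$, as required.
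\end{proof}

\subsection{Realization by a Probability Distribution}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Take $\Phi$ and $z$ from Lemma \ref{lem:lift}, and identify $X$ with $\R^d$, where $d=4n$. Let $Y\subset X^2$ be the linear space of all vectors $\T\chi(z)$ with $\chi$ smooth and invariant. Using a basis of $Y$ and a radial cutoff, choose a linear map $s\mapsto\chi_s$ from $Y$ to compactly supported smooth invariant functions, such that $\T\chi_s(z)=s$.

Let $\mathcal B\subset Y$ be a closed ball around $0$, so small that the functions $\Phi_s=\Phi+\chi_s$, $s\in\mathcal B$, are uniformly strongly convex. Their convex conjugates $\Phi_s^*(y)$ are finite, invariant and jointly continuous in $(s,y)$. Choose $\varrho$ with $|\nabla\Phi_s(x)|\le\varrho-1$ for all $s\in\mathcal B$ and all query points $x$. For $N\ge1$, define a probability density and a function by
\[
\nu_{s,N}(y)\propto e^{-N\Phi_s^*(y)}\,\mathbf 1_{|y|\le\varrho},\qquad
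\Phi_{s,N}(x)=\frac1N\log\int e^{N\langle x,y\rangle}\nu_{s,N}(y)\,dy .
\]
The density is log-concave and compactly supported, and $\Phi_{s,N}$ is smooth and invariant. We claim that
\begin{equation}\label{laplace}
\T\Phi_{s,N}(z)\longrightarrow\T\Phi_s(z)=\Omega z+s\qquad\text{as }N\to\infty,\text{ uniformly in }s\in\mathcal B .
\end{equation}

If $0$ is a query point, all the gradients there vanish by invariance, since no nonzero vector is fixed by every $U_t$. Let $x$ be a nonzero query point, and put
\[
y_s=\nabla\Phi_s(x),\qquad I_s(y)=\Phi_s^*(y)+\Phi_s(x)-\langle x,y\rangle .
\]
Then $\nabla\Phi_{s,N}(x)$ is the mean, and $\nabla^2\Phi_{s,N}(x)$ is $N$ times the covariance, of the density proportional to $e^{-NI_s(y)}\mathbf 1_{|y|\le\varrho}$. The convex function $I_s$ attains its minimum $0$ at $y_s$. By the inverse function theorem it is smooth near $y_s$, jointly in $(s,y)$, with Hessian $(\nabla^2\Phi_s(x))^{-1}$ at $y_s$. Consequently,
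\[
NI_s(y_s+w/\sqrt N)\longrightarrow\tfrac12\langle w,(\nabla^2\Phi_s(x))^{-1}w\rangle
\]
uniformly in $s$ and locally uniformly in $w$. Moreover, $I_s(y)\ge c|y-y_s|^2$ on $\{|y|\le\varrho\}$, with $c>0$ independent of $s$. Near $y_s$ this follows from the Hessian, and convexity extends it to the bounded ball with a smaller $c$. Dominated convergence, applied to the moments of order at most two in $w$, now gives $\nabla\Phi_{s,N}(x)\to\nabla\Phi_s(x)$ and $\nabla^2\Phi_{s,N}(x)\to\nabla^2\Phi_s(x)$, uniformly in $s$. This proves \eqref{laplace}.

Each $\T\Phi_{s,N}(z)$ lies in the closed subspace $Y$, so \eqref{laplace} with $s=0$ shows that $\Omega z\in Y$. For large $N$, the continuous map
\[
s\longmapsto\Omega z+s-\T\Phi_{s,N}(z)
\]
therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $s$, and for this $s$ we have exactly $\T\Phi_{s,N}(z)=\Omega z$.

Take $\nu=\nu_{s,N}$, $\phi(x)=x$ and $\mu=0$. The log-partition function is $\Lambda(x)=N\Phi_{s,N}(x/N)$, so $\T\Lambda(Nz)=\Omega z$. By invariance, $\T\Lambda(NU_tz)=\Omega U_tz$ for every $t$. Hence
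\[
(\theta(\tau),\eta(\tau))=NU_{\tau/N}\,z
\]
is a nonconstant periodic solution of the GDA flow. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, we have $D_{KL}(p_r\|p_{\theta(\tau)})=\Lambda(\theta(\tau))$. This is constant by invariance, and positive because $\theta(\tau)\ne0$.
\end{proof}

\end{document}
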